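# Deciding Whether Genetic Diversity Survives Is NP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a diploid species with one locus and positive fitnesses, evolving under discrete-time selection from uniformly random allele frequencies. Mehta, Panageas, Piliouras and Yazdanbod proved that it is NP-hard to decide whether diversity survives with positive probability. They bounded the set of attracting equilibria from both sides, but did not determine it, and gave no upper bound for the problem.

We prove that the problem is NP-complete. So are the problems of deciding whether a given allele survives with positive probability, and whether a given equilibrium attracts a set of positive measure. Deciding whether diversity survives with probability one is coNP-complete. These results follow from an exact linear-algebraic characterization of the limits of random populations, valid for every positive fitness matrix, however degenerate. It reflects a hierarchy of time scales: almost surely, each allele frequency is either summable over time or asymptotic to a positive multiple of one of $1,\ 1/t,\ 1/(t\log t),\ 1/(t\log t\log\log t),\dots$

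## 1 Introduction

Selection sometimes drives a population to a single genotype, and sometimes maintains several alleles forever. For two alleles the distinction has long been understood: a fitness advantage of the heterozygote protects diversity [10]. With many alleles the model remains simple. A symmetric matrix lists the fitnesses of the genotypes, and the allele frequencies follow the discrete replicator dynamics of the associated coordination game. Every trajectory converges [12]. What is difficult is to say where a typical trajectory ends.

Mehta, Panageas, Piliouras and Yazdanbod [15] made this a computational question. Their main theorem says that it is NP-hard to decide whether a random population remains polymorphic with positive probability. The proof places the set $\mathcal L$ of equilibria with basins of positive measure between two simpler sets, and builds instances on which the gap between them does not matter. For generic fitnesses there is no gap. For arbitrary fitnesses the authors doubted that $\mathcal L$ has an exact description, and we know of no earlier proof that the survival problem is even decidable.

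The gap is biologically relevant. Complete dominance of one allele over another is an exact tie between two fitnesses. Such ties produce equilibria at which linearization is inconclusive. An equilibrium of this kind can be unstable and still attract a set of positive measure, or pass every linear test and attract almost nothing.

We close the gap for all positive fitness matrices. We show that a population resolves ties in a fixed order, on the time scales $t$, $\log t$, $\log\log t$, and so on. Each scale contributes one system of linear inequalities and one semidefiniteness test. Together these form a short certificate, which is both necessary and sufficient for attraction with positive probability. The survival problem is therefore NP-complete. Our results concern whether probabilities are zero, one or in between; we do not estimate their size.

## 2 Technical Overview

Throughout, fitnesses are positive and the initial frequencies are uniform on the simplex. The inclusions proved in [15] are

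$$\text{strict Nash stable}\ \subseteq\ \text{asymptotically stable}\ \subseteq\ \mathcal L\ \subseteq\ \text{Nash stable}.$$

We introduce *ladder stable* points and obtain an equality.

**Theorem 2.1 (Informal).** *The limit of a random population is almost surely ladder stable. For every ladder stable point, with positive probability the limit is close to it and has the same support. The set $\mathcal L$ consists exactly of the ladder stable points at which mean fitness is strictly concave on the face containing the point.*

**Theorem 2.2 (Informal).** *It is NP-complete to decide whether diversity survives with positive probability, whether a given allele does, whether $\mathcal L$ contains a mixed point, and whether $\mathcal L$ contains a given point. It is coNP-complete to decide whether diversity survives almost surely.*

Hardness of the first three problems is due to [15]. The upper bounds are our main contribution.

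To see where ladders come from, suppose a trajectory converges to $p$. Alleles with below-average fitness at $p$ die exponentially. Absent alleles with exactly average fitness have frequency $O(1/t)$. Multiply their frequencies by $t$ and use $\log t$ as the clock. Under a condition that we call *firmness*, the rescaled frequencies follow a perturbed symmetric Lotka–Volterra system, whose matrix is a Schur complement of the normalized fitness matrix. This system converges too. Its limit may again have ties, and then we rescale again. A ladder records the successive limits. The proof that ladders give the right answer has three parts.

*Every interior trajectory climbs a ladder for as long as the levels are firm.* We need each rescaled system to converge strictly faster than $s^{-1/2}$ in its own clock $s$. The usual gradient inequality gives only $s^{-1/2}$, and we improve it by a convexity argument.

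*Almost no trajectory reaches a level that is not firm.* The stable manifold theorem is not enough here, because the offending direction can be neutral. We compare two trajectories by summation by parts. This shows that the state at a fixed time is determined, up to a small error, by a short list of long-run statistics. At a level that is not firm, the list has fewer entries than the simplex has dimensions. A covering argument then gives measure zero.

*Every complete firm ladder is realized.* We write down an approximate trajectory and show that an open set of true trajectories stays close to it forever.

## 3 Related Work

The closest work is [15], whose model and stability notions we use. Pointwise convergence is due to Lyubich, Maistrovskii and Ol'khovskii [14] and to Losert and Akin [12]; see also [13]. The gradient inequality and the $t^{-1/2}$ rate from which we start (Lemmas A.1 and A.2) follow that classical theory. We prove them in the perturbed form that we need. The $1/t$ decay of a deleterious recessive allele is also classical.

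Almost sure avoidance of strict saddles is known for many first-order methods [11], including multiplicative weights [17]. These results, like the measure-zero theorem of [15], use an expanding eigenvalue. Achour, Hryniewicz and Westdickenberg [1] treat some non-strict saddles by a blow-up, which is similar in spirit to our rescaling. Lemma A.5 is a form of the known boundedness of products of relaxed projections [2, 16, 8].

Recognizing asymptotically stable equilibria in symmetric coordination games is coNP-complete [5]. Existence of an evolutionarily stable strategy in a general symmetric game is $\Sigma_2^p$-complete [6]. Finding a local optimum of a quadratic program is NP-hard [3], and finding a symmetric equilibrium of a symmetric coordination game is CLS-complete [7]. None of these results bounds the complexity of attraction with positive probability. For general games, reachability under continuous-time replicator dynamics is undecidable [4], and basin probabilities can be noncomputable [9]. A finite certificate therefore cannot be taken for granted.

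## 4 Preliminaries

**Notation.** We write $\Delta_n$ for the simplex on $[n]$, $SP(x)$ for the support of $x$, $J$ for the all-ones matrix, and $|\cdot|$ for the Euclidean norm of a vector. Subscripts that are sets select coordinates or submatrices. The space $\mathbb R^I$ consists of the vectors supported in $I$. Logarithms of vectors are coordinatewise, and $\partial a(t)=a(t+1)-a(t)$. The letters $K$ and $c$ denote positive constants that may change from line to line.

### 4.1 Evolutionary dynamics

A *fitness matrix* is a symmetric $n\times n$ matrix $A$ with positive entries. The frequencies evolve by $x(t+1)=f(x(t))$, where

$$f_i(x)=x_i\,\frac{(Ax)_i}{x^TAx}.$$

**Fact 4.1 ([12]).** *The map $f$ is a diffeomorphism of $\Delta_n$, and every trajectory converges to a fixed point.*

Probabilities refer to a uniform $x(0)\in\Delta_n$. Any distribution with the same null sets gives the same results. We may ignore the boundary, and trajectories that start in the interior stay there. An allele *survives* if it lies in the support of the limit. *Diversity survives* if the limit is *mixed*, that is, has at least two alleles in its support. The set $\mathcal L$ consists of the points that are the limit with positive probability.

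Given $\lambda>0$, put

$$M=A/\lambda-J,\qquad g=Mx,\qquad \phi=x^TMx,\qquad z=\log x .$$

Then $1+g_i$ and $1+\phi$ lie between two positive constants, and

$$\partial z_i=\log(1+g_i)-\log(1+\phi).\tag{1}$$

### 4.2 Games and Nash equilibria

A point $p\in\Delta_n$ is a (symmetric) *Nash equilibrium* with *value* $\lambda=p^TAp$ if $(Ap)_i\le\lambda$ for all $i$. The limit of an interior trajectory is a Nash equilibrium, since otherwise some frequency would grow geometrically. Two equilibria $p,p'$ with the same support have the same value, namely $p^TAp'$.

We call $p$ *concave* if $v^TAv\le0$ for every zero-sum $v\in\mathbb R^{SP(p)}$, and *strictly concave* if the inequality is strict for $v\neq0$. In the terminology of [15], a concave equilibrium is *Nash stable*. A strictly concave equilibrium with no best reply outside its support is *strict Nash stable*.

### 4.3 Time scales

Define

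$$s_1=t,\quad s_{j+1}=\log s_j,\qquad h_1=1,\quad h_{j+1}=h_j/s_j .$$

We use only $j\le n+1$ and times $t\ge t_0$, where $s_{n+1}(t_0)\ge2$. Then $h_j=ds_j/dt$ is nonincreasing, and

$$\log h_j=-(s_2+\dots+s_j),\qquad h_j-O(t^{-2})\le \partial s_j\le h_j .$$

We estimate sums such as $\sum h_js_j^{-a}$ by the corresponding integrals in $s_j$. Fix $\alpha=5/9$; all that matters is $1/2<\alpha<7/12$.

## 5 Convergence, Stability, and Characterization

### 5.1 Ladders

Put $b_1=0$ and $b_j=1$ for $j\ge2$.

**Definition 5.1.** A *ladder of height $k$* consists of a value $\lambda>0$, pairwise disjoint sets $S_1,D_1,\dots,S_k,D_k\subseteq[n]$ with every $S_j$ nonempty, and vectors $p^1,\dots,p^k\in\mathbb R^n$. Write

$$V_j=S_1\cup\dots\cup S_j,\qquad R_j=[n]\setminus(V_j\cup D_1\cup\dots\cup D_j),\qquad B_j=V_j\cup R_j,$$

with $V_0=\emptyset$. For $M=A/\lambda-J$ and every $j\le k$ we require:

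- **(L1)** $p^j\in\mathbb R^{V_j}$, $p^j$ is positive on $S_j$, and $\mathbf 1^Tp^j=1-b_j$.
- **(L2)** $Mp^j$ equals $0$ on $V_{j-1}$, equals $-b_j$ on $S_j\cup R_j$, and is less than $-b_j$ on $D_j$.

The *shape* of the ladder is its value together with its sets. Its *profile* $\theta\in\mathbb R^{V_k}$ is given by $\theta_i=p^j_i$ for $i\in S_j$.

Thus $p^1$ is a Nash equilibrium with value $\lambda$, support $S_1$ and set of best replies $B_1$. Since $S_1$ determines $\lambda$, there are finitely many shapes. The alleles in $R_j$ are those still tied after level $j$.

**Definition 5.2.** Level $j$ is *firm* if

$$M_{V_jV_j}\preceq0\qquad\text{and}\qquad \ker M_{V_jV_j}=\ker M_{B_jV_j}.$$

A ladder is *firm* if all its levels are, and *complete* if $R_k=\emptyset$. A point is *ladder stable* if it is the vector $p^1$ of a complete firm ladder.

A ladder stable point is Nash stable. A strict Nash stable point has a complete firm ladder of height one.

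**Definition 5.3.** An interior trajectory *follows* a ladder of height $k$ if, for some $c>0$ and all $j\le k$:

- **(F0)** $|\phi(t)|+\sum_{\tau\ge t}\sum_i x_i(\tau)g_i(\tau)^2=O(t^{-2})$.
- **(F1)** $x_i=h_j\,(\theta_i+O(s_j^{-\alpha}))$ for $i\in S_j$.
- **(F2)** $x_i=O(h_je^{-cs_j})$ for $i\in D_j$.
- **(F3)** $x_i=O(h_{k+1})$ for $i\in R_k$.

Such a trajectory satisfies $|x-p^1|=O(t^{-\alpha})$. By (1),

$$g_i=O(t^{-\alpha})\quad\text{and}\quad \partial z_i=g_i+O(t^{-2\alpha})\qquad\text{for } i\notin D_1.\tag{2}$$

### 5.2 Ladders and limits

The following lemmas are proved in Appendix A. The first holds for every interior trajectory.

**Lemma 5.4.** *Every interior trajectory follows a ladder of height one. If it follows a ladder of height $k$ whose last level is firm and has $R_k\ne\emptyset$, then it follows an extension of this ladder to height $k+1$.*

The next lemma takes the place of the stable manifold theorem.

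**Lemma 5.5.** *Fix a shape of height $k$. Let $V=V_k$, and let $n_-$ be the number of negative eigenvalues of $M_{VV}$. Let $E$ be a set of interior points whose trajectories follow ladders of this shape, with profiles in an affine space of dimension $d$. If $d+n_-\le|V|-2$, then $E$ has measure zero.*

**Lemma 5.6.** *The points whose trajectories follow a ladder with a last level that is not firm form a set of measure zero.*

In the other direction we have the following.

**Lemma 5.7.** *Let $p$ be ladder stable and let $\eta>0$. There is a nonempty open set of initial points whose limits have support $SP(p)$ and lie within $\eta$ of $p$.*

**Theorem 5.8.** *Let $A$ be symmetric with positive entries.*

1. *Almost every trajectory follows a complete firm ladder. In particular, its limit is ladder stable.*
2. *A set $S\subseteq[n]$ is the support of the limit with positive probability if and only if it is the support of a ladder stable point.*
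3. *$\mathcal L$ is the set of strictly concave ladder stable points.*

*Proof.* Apply Lemma 5.4 repeatedly. By height $n$ we have reached either a level that is not firm or a complete firm ladder. Lemma 5.6 now gives (1). Statement (2) follows from (1) and Lemma 5.7.

Let $p$ be ladder stable and strictly concave. Any equilibrium $p'$ with the same support satisfies $(p-p')^TA(p-p')=0$, and so equals $p$. Lemma 5.7 gives $p\in\mathcal L$.

Conversely, let $p\in\mathcal L$ and $S=SP(p)$. By (1), $p$ is ladder stable. All interior trajectories converging to $p$ follow the same ladder of height one. Lemma 5.5 with $d=0$ shows that $M_{SS}$ has at least $|S|-1$ negative eigenvalues. Since $M_{SS}p_S=0$, this matrix is negative definite on every complement of the line through $p$. In particular it is negative definite on the zero-sum vectors, where the quadratic forms of $M$ and $A/\lambda$ agree. ∎

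**Example 5.9 (all $n$ scales can occur).** Let $A_{il}=n+1-\min(i,l)$. This is a dominance series, in which each allele is fitter than, and dominant over, all later ones. The only Nash equilibrium is $e_1$, with $\lambda=n$ and $D_1=\emptyset$. We have

$$v^TMv=-\frac1n\sum_{l\ge2}(v_l+\dots+v_n)^2,\qquad (Mv)_l-(Mv)_{l-1}=-\frac{v_l+\dots+v_n}{n}.$$

The first identity shows that $M\preceq0$, so every level is firm. The second, with (L2) and induction on $j\ge2$, forces $S_j=\{j\}$, $D_j=\emptyset$ and $p^j_j=n$. By Lemma 5.4, every interior trajectory has

$$x_2\sim\frac nt,\qquad x_3\sim\frac{n}{t\log t},\qquad x_4\sim\frac{n}{t\log t\,\log\log t},\quad\dots$$

## 6 NP-Completeness Results

By Theorem 5.8, a question about the likely limits is a question about ladders. Ladders can be checked efficiently.

**Lemma 6.1.** *Given a rational fitness matrix and sets $S_1,D_1,\dots,S_k,D_k$, one can decide in polynomial time whether they are the sets of a complete firm ladder. One can also prescribe a rational $p^1$, or require $p^1$ to be strictly concave.*

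For hardness we reduce from 3SAT. The first reduction gives a short alternative proof of the hardness results of [15] that we need. The second encodes the formula in the second level of a ladder. Both are proved in Appendix B.

**Lemma 6.2.** *From a 3-CNF formula one can construct in polynomial time a fitness matrix with a distinguished allele $0$, as follows. If the formula is satisfiable, there is a mixed strict Nash stable point whose support contains $0$. Otherwise no ladder stable point is mixed or has $0$ in its support.*

**Lemma 6.3.** *From a 3-CNF formula one can construct in polynomial time a fitness matrix with entries in $\{1,\dots,6\}$, as follows. The only pure Nash equilibrium is $e_0$, and $e_0$ is ladder stable if and only if the formula is satisfiable.*

**Theorem 6.4.** *Given a symmetric matrix with positive rational entries, each of the following problems is NP-complete.*

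1. *Does diversity survive with positive probability?*
2. *Does $\mathcal L$ contain a mixed point?*
3. *Does a given allele survive with positive probability?*
4. *Does a given rational point belong to $\mathcal L$?*

*Deciding whether diversity survives with probability one is coNP-complete. Hardness of this last problem and of (4) holds even for entries in $\{1,\dots,6\}$.*

*Proof.* By Theorem 5.8, each of (1)–(4), and the failure of almost sure survival, is equivalent to the existence of a complete firm ladder with one extra property. The properties are, respectively:

- $|S_1|\ge2$;
- $|S_1|\ge2$ and $p^1$ is strictly concave;
- $S_1$ contains the given allele;
- $p^1$ is the given point and is strictly concave;
- $|S_1|=1$.

Lemma 6.1 gives membership in NP in all five cases. Lemma 6.2 gives hardness of (1)–(3). A pure point is vacuously strictly concave, so Lemma 6.3 gives the other two hardness claims. ∎

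# Appendix

## A Missing Proofs of Section 5

### A.1 Convergence on one time scale

Fix a symmetric matrix $H$, a number $b$, and one of the clocks $(s,h)=(s_j,h_j)$. Put

$$\Phi(y)=b\,\mathbf 1^Ty+\tfrac12y^THy,\qquad G(y)=b\mathbf 1+Hy,\qquad \Gamma(y)^2=\sum_iy_iG_i(y)^2\quad(y\ge0).$$

**Lemma A.1.** *There is a finite set $Z\subset\mathbb R$ such that $\operatorname{dist}(\Phi(y),Z)=O(\Gamma(y)^{4/3})$ whenever $y\ge0$ and $\Gamma(y)$ is small enough.*

*Proof.* For an index set $I$, consider the linear system $\bar y_I=0$, $G(\bar y)_{I^c}=0$. The identity

$$\Phi(y)-\Phi(\bar y)=\tfrac12\,(G(y)+G(\bar y))^T(y-\bar y)$$

shows that $\Phi$ is constant on its solutions. Let $Z$ be the set of these constants.

Given $y$, put $\varrho=\Gamma^{2/3}$ and $I=\{i:y_i\le\varrho\}$. For $i\notin I$ we have $|G_i(y)|\le\varrho$. So $y$ solves the system for $I$ with residual $O(\varrho)$. There are finitely many systems, and the inconsistent ones have residuals bounded away from zero. Hence, for small $\varrho$, there is an exact solution $\bar y$ with $|y-\bar y|=O(\varrho)$.

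In the identity above, each term with $i\notin I$ is $O(\varrho^2)$. Each term with $i\in I$ is $y_iG_i(y)+O(\varrho^2)$, and $|y_iG_i(y)|\le\Gamma\sqrt\varrho=\varrho^2$. ∎

**Lemma A.2.** *Let $y(t)\ge0$ be bounded, with $\partial\Phi\ge ch\Gamma^2-Khs^{-4}$ for large $t$. Then $\Phi(y(t))$ has a limit $\Phi^*$, and*

$$|\Phi-\Phi^*|+\sum_{\tau\ge t}h\Gamma^2=O(s^{-2}).$$

*Proof.* The sequence $\Phi-K\sum_{\tau\ge t}hs^{-4}$ is bounded and eventually nondecreasing. Let $\Phi^*$ be its limit, and let $e(t)\ge0$ be its distance from $\Phi^*$. Then $-\partial e\ge ch\Gamma^2$. Since $\sum h=\infty$, we get $\liminf\Gamma=0$, and so $\Phi^*\in Z$.

For large $t$, Lemma A.1 gives $e=O(\Gamma^{4/3}+s^{-3})$; this is trivial at times when $\Gamma$ is not small. If $e(t)\ge s^{-2}$, it follows that $-\partial e\ge che^{3/2}$, and hence $\partial(e^{-1/2})\ge ch\ge c\,\partial s$. If $e(t)<s^{-2}$, then $e(t+1)^{-1/2}\ge s(t+1)/2$. By induction, $e^{-1/2}\ge cs$ for a small enough $c$. Both bounds follow. ∎

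**Lemma A.3.** *Let $y(t)$ be a bounded sequence of positive vectors with*

$$y_i(t+1)=y_i(t)\,\big(1+hG_i+O(hs^{-2})\big),\qquad \sum_{\tau\ge t}h\Gamma^2=O(s^{-2}).\tag{3}$$

*Then $y\to q$, where $G(q)\le0$ and $G(q)$ vanishes on $S=SP(q)$. Moreover:*

- *$y_i=O(1/s)$ for $i\notin S$;*
- *$y_i=O(e^{-cs})$ if $G_i(q)<0$;*
- *$|y-q|=O(s^{-\alpha})$.*

*Proof.* Cauchy–Schwarz on dyadic ranges of $s$ gives $\sum_{\tau\ge t}h\Gamma=O(s^{-1/2})$. Also $|\partial\sqrt{y_i}|\le h(\Gamma+O(s^{-2}))$. So each $\sqrt{y_i}$ converges at rate $s^{-1/2}$. This gives $|y-q|=O(s^{-1/2})$, and $y_i=O(1/s)$ outside $S$. By (3), $G_i(q)>0$ would make $y_i$ unbounded, and $G_i(q)<0$ gives $y_i=O(e^{-cs})$.

It remains to improve the exponent $1/2$. We may assume $S\neq\emptyset$. Let $N=\{i\notin S:G_i(q)=0\}$.

*Step 1: the neutral coordinates.* Let the columns of $F$ be a basis of $\ker H_{SS}$, normalized by $F^T\operatorname{diag}(q_S)^{-1}F=I$. Put

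$$u=F^T(\log y_S-\log q_S),\qquad Q(t)=\sum_{t_0\le\tau\le t}hu,\qquad a_i=F^TH_{Si}.$$

Then $u=O(s^{-1/2})$ and $Q=O(s^{1/2})$.

We have $G_S=O(\Gamma)$ and $H_{SS}(y-q)_S=G_S+O(1/s)$. So $(y-q)_S$ is within $O(\Gamma+1/s)$ of the range of $F$. Since $u=F^T\operatorname{diag}(q_S)^{-1}(y-q)_S+O(1/s)$, it follows that

$$(y-q)_S=Fu+O(\Gamma+1/s).\tag{4}$$

For $i\in N$ this gives $G_i=a_i^Tu+O(\Gamma+1/s)$, and $G_i^2=O(1/s)$. Taking logarithms in (3) and summing,

$$\log y_i=a_i^TQ+O(\log s)\qquad(i\in N).\tag{5}$$

Finally, put $w=\sum_{i\in N}y_ia_i$. Then $w=F^TG_S+O(s^{-2})$, so

$$w=O(\Gamma+s^{-2}),\qquad \partial u=hw+O\big(h(\Gamma^2+s^{-2})\big).$$

*Step 2: $\partial u$ is almost orthogonal to $Q$.* At time $t$, let $Q'$ be the orthogonal projection of $Q$ on the span of the $a_i$ with $i\in N$ and $y_i\ge s^{-2}$. For these $i$, (5) gives $a_i^TQ=O(\log s)$. There are finitely many possible spans, so $Q'=O(\log s)$. Also $(Q-Q')^Tw=O(|Q|s^{-2})$. Therefore

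$$|Q^T\partial u|=O\big(h(\Gamma\log s+s^{-3/2}+s^{1/2}\Gamma^2)\big),\qquad\sum_{\tau\ge t}|Q^T\partial u|=O(s^{-1/2}\log s).$$

*Step 3: convexity.* For a parameter $\ell>0$, let $\chi(Q)=\sqrt{|Q|^2+\ell^2}$ and $P(t)=\nabla\chi(Q(t))^Tu(t)$. The increment $Q(t+1)-Q(t)$ is a positive multiple of $u(t+1)$, and $\chi$ is convex. Hence

$$P(t+1)\ge\nabla\chi(Q(t))^Tu(t+1)\ge P(t)-|Q^T\partial u|/\ell .$$

As $P\to0$, we get $P\le Ks^{-1/2}(\log s)/\ell$, with $K$ independent of $\ell$. Convexity also gives $\chi(Q(t))-\chi(Q(t-1))\le h(t)P(t)$. Summing,

$$|Q(t)|\le\ell+Ks^{1/2}(\log s)/\ell .$$

Choose $\ell=s(t)^{1/4}$. With (4), this yields $\sum_{t_0\le\tau\le t}h\,(y-q)=O(s^{1/4}\log s)$.

*Step 4: interpolation.* Take a window of times starting at $t$ on which $\sum h$ lies between $s^{5/6}$ and $s^{5/6}+1$, where $s=s(t)$. By Step 3, the $h$-weighted average of $y-q$ on the window is $O(s^{-7/12}\log s)$. By (3) and Cauchy–Schwarz, $y$ varies on the window by $O(s^{-7/12})$. So $|y(t)-q|=O(s^{-7/12}\log s)=O(s^{-\alpha})$. ∎

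### A.2 Proof of Lemma 5.4

Let $m$ be a positive vector and let $\mathbf 1^Td=0$. From $2|d_id_l|\le d_i^2m_l/m_i+d_l^2m_i/m_l$ we obtain

$$d^TMd=\frac{d^TAd}{\lambda}\ge-\max_i\frac{(Am)_i}{\lambda}\cdot\sum_i\frac{d_i^2}{m_i}.\tag{6}$$

**Lemma A.4.** *Let $p$ be a Nash equilibrium with value $\lambda$, and write $\Gamma^2=\sum_ix_ig_i^2$. At interior points $x$ close enough to $p$, we have $\partial\phi\ge\frac12(\Gamma^2-\phi^2)$.*

*Proof.* The step $d=f(x)-x$ has $d_i=x_i(g_i-\phi)/(1+\phi)$. By (6) with $m=x$,

$$\partial\phi=2g^Td+d^TMd\ge(\Gamma^2-\phi^2)\,\frac{2(1+\phi)-\max_i(1+g_i)}{(1+\phi)^2}.$$

Here $\Gamma^2-\phi^2$ is a variance, so it is nonnegative. The fraction tends to $1$ as $x\to p$. ∎

*The first level.* Let $p$ be the limit of the trajectory and $\lambda$ its value. Use Section A.1 with $H=M$, $b=0$, $y=x$ and the clock $(s_1,h_1)$, so that $\Phi=\phi/2$. Since $\Gamma(p)=\Phi(p)=0$, Lemma A.1 gives $\phi=O(\Gamma^{4/3})$, with $\Gamma\to0$. Lemma A.4 then gives $\partial\Phi\ge\Gamma^2/8$ for large $t$. Lemma A.2 yields (F0), and (F0) implies (3).

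Take $p^1=p$, $S_1=SP(p)$ and $D_1=\{i:(Mp)_i<0\}$. Lemma A.3 gives (F1)–(F3).

*The next level.* Write $V=V_k$, $R=R_k$, $D=D_1\cup\dots\cup D_k$ and $(s,h)=(s_{k+1},h_{k+1})$. Firmness gives a matrix $L$ with $M_{RV}=LM_{VV}$. The matrix

$$H=M_{RR}-LM_{VR}=M_{RR}-LM_{VV}L^T$$

is symmetric. Define a positive vector $y(t)$, indexed by $R$, by

$$\log y=z_R-L(z_V-\log\theta)+s\mathbf 1 .$$

We first compare $y$ with $x_R$. Let $\zeta=\sum_{j\le k}s_jMp^j$. By (L2), $\zeta$ equals $\log h_j$ on $S_j$ and $\log h_k$ on $R$. Since each $p^j$ lies in $\mathbb R^V$, we have $\zeta_R=L\zeta_V$. By (F1), $z_V-\log\theta=\zeta_V+O(s_k^{-\alpha})$. Using $\log h=\log h_k-s$ and $s_k=e^s$, we conclude that

$$x_i=h\,y_i\,\big(1+O(e^{-\alpha s})\big)\qquad(i\in R).\tag{7}$$

In particular, $y$ is bounded by (F3).

Next, $g_R-Lg_V=Hx_R+O(|x_D|)$. For $i\in D_j$, (F2) gives $x_i=O(hs_j^ne^{-cs_j})=O(hs^{-2})$. Also $t^{-2\alpha}=O(hs^{-2})$, because $2\alpha>1$. So (2) and (7) give

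$$\partial\log y=h(\mathbf 1+Hy)+O(hs^{-2}).$$

As $h=O(s^{-2})$, this is the first condition of (3), with $b=1$. It implies

$$\partial\Phi=G^T\partial y+\tfrac12\partial y^TH\partial y\ \ge\ h\Gamma^2-O\big(h\Gamma s^{-2}+h^2\Gamma^2+h^2s^{-4}\big)\ \ge\ \tfrac12h\Gamma^2-O(hs^{-4})$$

for large $t$. Lemma A.2 supplies the second condition of (3), so Lemma A.3 applies. Its limit $q$ satisfies $\mathbf 1+Hq\le0$, and is therefore nonzero.

Put $S_{k+1}=SP(q)$ and $D_{k+1}=\{i\in R:1+(Hq)_i<0\}$. Let $v$ equal $q$ on $R$, $-L^Tq$ on $V$, and zero on $D$. Then $(Mv)_V=0$ and $(Mv)_R=Hq$. Since $Mp^1$ vanishes on $V\cup R$, the vector $p^{k+1}=v-(\mathbf 1^Tv)p^1$ satisfies (L1) and (L2). Lemma A.3 and (7) give (F1)–(F3) at height $k+1$. ∎

### A.3 Proof of Lemma 5.5

By countable additivity we may assume three things:

- (F0)–(F3) hold on $E$ with common constants;
- the entries of the profiles lie in a fixed compact interval of positive numbers;
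- $E$ lies in a compact subset of the interior of $\Delta_n$.

Implied constants below are uniform over $E$.

Let $N=[n]\setminus V$, and let $\Pi$ be the orthogonal projection on the span of the eigenvectors of $M_{VV}$ with negative eigenvalues. For large times $T<T'$, define

$$W=\sum_{T\le t<T'}x(t),\qquad \Psi=(\theta,\ W_N,\ \Pi W_V).$$

The statistic $\Psi$ takes values in an affine space of dimension $e=d+|N|+n_-\le n-2$. Put $\sigma=s_k(T')$ and $\rho=\sigma^{1/2-\alpha}$. We shall prove that, for a suitable fixed $T$, any two trajectories $x,x'$ from $E$ satisfy

$$|x(T)-x'(T)|=O(\gamma+\rho),\qquad\text{where }\gamma=|\Psi-\Psi'|,\tag{8}$$

uniformly in $T'$.

*Why (8) suffices.* By (F2) and (F3), $W_N=O(\log\sigma)$. Summing (2) and using (F1) gives $(M(W-W'))_V=O(1)$. Hence $M_{VV}(W-W')_V=O(\log\sigma)$, and so $\Pi(W-W')_V=O(\log\sigma)$. Thus the range of $\Psi$ is covered by $O((\rho^{-1}\log\sigma)^e)$ cubes of side $\rho$. By (8), the outer measure of $f^T(E)$ is

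$$O\big(\rho^{\,n-1-e}(\log\sigma)^e\big).$$

This tends to zero as $T'\to\infty$, because $\alpha>1/2$. So $f^T(E)$ is null, and so is $E$ by Fact 4.1.

We now prove (8). Until $T$ is fixed in Step 4, constants depend on neither $T$ nor $T'$.

*Step 1: removing the difference of the profiles.* Define

$$\mathcal K_j=\{v\in\mathbb R^{V_j}:\ \mathbf 1^Tv=0,\ (Mv)_{B_j}=0\}.$$

For two ladders of the same shape, $p^j-p'^j\in\mathcal K_j$. Using a fixed linear right inverse of restriction to $S_j$, choose $v^j\in\mathcal K_j$ that agrees with $\theta-\theta'$ on $S_j$ and has $|v^j|=O(\gamma)$. Put

$$\xi=x-x'-\sum_{j\le k}h_jv^j,\qquad \delta_N=(z-z')_N,\qquad \delta_V=(z-z')_V-(\log\theta-\log\theta').$$

Then $\mathbf 1^T\xi=0$.

Let $m_i=(x_i-x_i')/(z_i-z_i')$ be the logarithmic mean of $x_i$ and $x_i'$, with $m_i=x_i$ if they are equal. It lies between them and is at most their arithmetic mean. For $i\in N$ we have $\xi_i=m_i\delta_i$. For $i\in S_j$, (F1) shows that $m_i/h_j$ is within $O(s_j^{-\alpha})$ of the logarithmic mean of $\theta_i$ and $\theta_i'$. Moreover $v^l_i=0$ for $l<j$, and $h_l\le h_j/s_j$ for $l>j$. Hence

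$$\delta_i=\xi_i/m_i+O(\gamma s_j^{-\alpha})\qquad(i\in S_j).\tag{9}$$

Define $\mathcal E\ge0$ by

$$\mathcal E^2=\sum_{T\le t<T'}\sum_i\xi_i^2/m_i .$$

Since $m_i\le1$, we have $\sum_t|\xi|^2\le\mathcal E^2$. Since $\sum h_js_j^{-2\alpha}<\infty$, (9) and Cauchy–Schwarz give

$$\sum_t\delta^T\xi\ge\mathcal E^2-O(\gamma\mathcal E).\tag{10}$$

*Step 2: the evolution of $\delta$.* We have $g-g'=M\xi+\sum_lh_lMv^l$. The last sum vanishes on $B_k$. On $D_j$ it is $O(\gamma h_j)$, because $D_j\subseteq B_l$ for $l<j$. By (1), there is a scalar $\nu(t)$ such that

$$\partial\delta=M\xi+\nu\mathbf 1+\epsilon,\qquad |\epsilon_i|\le K(|g_i|+|g_i'|)\,|\xi|+\begin{cases}K\gamma h_j,&i\in D_j,\\0,&i\in B_k.\end{cases}\tag{11}$$

*Step 3: a primitive of $\xi$.* Define $\omega(t)$ for $T\le t\le T'$ by $\partial\omega=\xi$ and the following initial value. Let $\omega_N(T)=-(W-W')_N$. Let $\omega_V(T)$ be supported on one fixed coordinate and chosen so that $\mathbf 1^T\omega(T)=0$. Then

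$$\mathbf 1^T\omega(t)=0,\qquad\omega(T)=O(\gamma),\qquad\omega_N(T')=0,\qquad \Pi\omega_V(T')=O(\gamma).\tag{12}$$

The last estimate holds because every $v^j$ lies in $\ker M_{VV}$.

Apply Cauchy–Schwarz to the sum defining $\omega_i$, forward from $T$ in the first two cases below and backward from $T'$ in the third:

$$|\omega_i(t+1)|=\begin{cases}O\big((\mathcal E+\gamma)\sqrt{s_j}\big),&i\in S_j,\\ O\big((\mathcal E+\gamma)\sqrt{\log t}\big),&i\notin S_1,\\ O\big(\mathcal E\,e^{-cs_j/2}\big),&i\in D_j.\end{cases}\tag{13}$$

Combining (2), (11) and (13) with Cauchy–Schwarz once more,

$$\sum_t|\omega(t+1)^T\epsilon(t)|\le K\,\beta(T)\,\mathcal E(\mathcal E+\gamma)+O(\gamma\mathcal E),\tag{14}$$

where

$$\beta(T)^2=\sum_{t\ge T}\Big(t\sum_{i\in S_1}(g_i^2+g_i'^2)+t^{-2\alpha}\log t+e^{-ct}\Big).$$

By (F0), $\beta(T)\to0$ uniformly over $E$ as $T\to\infty$.

*Step 4: summation by parts.* Let $\mathcal B=\delta^T\omega-\frac12\omega^TM\omega$. By (11), the symmetry of $M$, and $\mathbf 1^T\omega=0$,

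$$\partial\mathcal B=\delta^T\xi+\tfrac12\xi^TM\xi+\omega(t+1)^T\epsilon .$$

For large $t$ we have $(Am)_i/\lambda\le1+(g_i+g_i')/2\le3/2$. So (6) gives $\sum_t\frac12\xi^TM\xi\ge-\frac34\mathcal E^2$. Fix $T$ so large that this holds and $K\beta(T)\le1/8$ in (14). With (10), we obtain

$$\mathcal B(T')-\mathcal B(T)\ge\tfrac18\mathcal E^2-O(\gamma\mathcal E).$$

From now on constants may depend on $T$.

At time $T$, the $m_i$ are bounded below. So $\delta(T)=O(\mathcal E+\gamma)$, and $|\mathcal B(T)|=O(\gamma(\mathcal E+\gamma))$.

At time $T'$, (12) gives $\omega^TM\omega\ge-O(\gamma^2)$. For $i\in S_j$, (F1) and (13) give

$$\delta_i\omega_i=O\big((\mathcal E+\gamma)s_j^{1/2-\alpha}\big)=O\big((\mathcal E+\gamma)\rho\big).$$

The coordinates in $N$ contribute nothing to $\delta^T\omega$.

Altogether $\mathcal E^2=O((\mathcal E+\gamma)(\gamma+\rho))$, so $\mathcal E=O(\gamma+\rho)$. Since $x(T)-x'(T)=\xi(T)+O(\gamma)$, this proves (8). ∎

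### A.4 Proof of Lemma 5.6

There are finitely many shapes, so fix one whose last level $k$ is not firm. Let $V=V_k$, and let $\mathcal K_j$ be as in Section A.3, with $\mathcal K_0=\{0\}$. Since $V_j$ increases and $B_j$ decreases with $j$, we have $\mathcal K_{j-1}\subseteq\mathcal K_j$.

Restriction to $S_j$ annihilates $\mathcal K_{j-1}$. So the part of the profile indexed by $S_j$ varies in an affine space of dimension at most $\dim\mathcal K_j-\dim\mathcal K_{j-1}$. The whole profile therefore varies in dimension

$$d\le\dim\mathcal K_k=\dim\ker M_{B_kV}-1 .$$

The equality holds because $p^1$ lies in this kernel and has sum one.

Now $\ker M_{B_kV}\subseteq\ker M_{VV}$. So $n_-+\dim\ker M_{B_kV}\le|V|$, with equality exactly when level $k$ is firm. Hence $d+n_-\le|V|-2$, and Lemma 5.5 applies. ∎

### A.5 Proof of Lemma 5.7

We need a bound on matrix products. It is a form of the results of [2, 16, 8], and we include a proof for completeness.

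**Lemma A.5.** *Let $C\succeq0$ have diagonal entries at most one. All finite products of matrices $I-C\operatorname{diag}(m)$, with $m\ge0$ and $\sum_im_i\le1$, are bounded by a constant depending only on $C$.*

*Proof.* Each factor is a convex combination of $I$ and the matrices $I-Ce_ie_i^T$. After transposing, it suffices to bound compositions of the maps $w\mapsto w-(Cw)_ie_i$.

Write $C=F^TF$, with columns $a_i$ of norm at most one, and put $v=Fw$. Step $i$ sends $v$ to $v-(a_i^Tv)a_i$. Call $|a_i^Tv|$ its *cost*. The step moves each of $w$ and $v$ by at most its cost, and lowers $|v|^2$ by at least the square of its cost.

We claim that a sequence of steps with indices in a set $I$ has total cost $O(\sqrt{\text{drop}})$, where the drop is the total decrease of $|v|^2$. This implies the lemma. We use induction on $|I|$, the empty case being trivial.

We may project $v$ on the span of $\{a_i:i\in I\}$, which changes neither cost nor drop. Cut the sequence greedily into shortest blocks containing every index of $I$, followed by a remainder that misses an index. A block without its last step also misses an index. By induction, each block and the remainder satisfy the claim.

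If a block starts at $v$ and has cost $\ell$, then $|a_i^Tv|\le\ell$ for every $i\in I$. Hence $|v|=O(\ell)=O(\sqrt{\text{drop of the block}})$. So every block shrinks $|v|$ by a fixed factor, and the total cost is $O(|v|)$ for the initial $v$. If there is at least one block, this is $O(\sqrt{\text{drop}})$. If there is none, the sequence is its own remainder. ∎

*An approximate trajectory.* Take a complete firm ladder of height $k$ with $p^1=p$. Write $V=V_k$ and $D=[n]\setminus V$, and put

$$\hat x(t)=\sum_{j\le k}h_jp^j .$$

For large $t$ this is a point of $\Delta_n$ with support $V$, and it tends to $p$. For $i\in S_j$, (L2) gives

$$(M\hat x)_i=-(h_2+\dots+h_j)=\partial\log h_j+O(t^{-2}).$$

The ratio $\hat x_i/h_j$ is a linear combination of bounded monotone sequences and has a positive limit. So its logarithm has bounded variation for large $t$. It follows that

$$\partial\log\hat x_V=(M\hat x)_V+\hat\epsilon,\qquad\sum_t|\hat\epsilon|<\infty .$$

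*The trapping argument.* Implied constants now depend only on $A$ and the ladder. Choose $\eta$ small, and then $\kappa$ much smaller than $\eta$. Choose $T$ so large that $|\hat x(t)-p|\le\kappa$ for $t\ge T$, that $1/s_k(T)\le\kappa$, and that $\sum_{t\ge T}(|\hat\epsilon|+t^{-2})\le\kappa$.

Since $f$ does not depend on time, we may number the initial generation $T$. Write

$$\delta=z_V-\log\hat x_V,\qquad w=\sum_{i\in D}x_i .$$

Start at any interior point with $|\delta(T)|<\kappa$ and $w(T)<\kappa'$, where $\kappa'\le\kappa$ is chosen below. These points form a nonempty open set. We prove by induction on $t_1\ge T$ that

$$\max_{T\le t\le t_1}|\delta(t)|\le\eta,\qquad\sum_{T\le t\le t_1}w(t)\le\kappa .\tag{15}$$

This holds for $t_1=T$. Assume it for $t_1$. Then $|x-p|=O(\eta)$ up to time $t_1$. Sums in Steps 1 and 2 run over $T\le t\le t_1$.

*Step 1: the nonlinear errors are summable.* Put $\psi=-x_V^TM_{VV}x_V$, which is nonnegative by firmness. Then

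$$\phi=-\psi+O(w),\qquad |g_V|^2=O(\psi+w),\qquad p^Tg=x^TMp=O(w).$$

Let $\Lambda=\sum_{i\in S_1}p_i\log(p_i/x_i)\ge0$. By (1) and Lemma A.4,

$$-\partial\Lambda\ \ge\ p^Tg-K\sum_ix_ig_i^2-\phi\ \ge\ \psi-O(w)-K(2\,\partial\phi+\phi^2).$$

Here $\phi^2=O(\eta)(\psi+w)$. For small $\eta$ we get $\psi/2\le-\partial\Lambda+2K\partial\phi+O(w)$.

Both $\Lambda(T)$ and $|\phi(T)|$ are $O(\kappa)$. Also $\phi(t_1+1)\le O(w(t_1+1))=O(w(t_1))=O(\kappa)$. Summing gives $\sum\psi=O(\kappa)$. Therefore the quantity

$$\varepsilon=|g_V|^2+|\phi|+w+|\hat\epsilon|+t^{-2}$$

satisfies $\sum\varepsilon=O(\kappa)$.

*Step 2: the alleles in $V$ stay close.* Let $m_i$ be the logarithmic mean of $x_i$ and $\hat x_i$, so that $\sum_{i\in V}m_i\le1$. By (1),

$$\partial\delta=(g-M\hat x)_V+O(\varepsilon)=M_{VV}\operatorname{diag}(m)\,\delta+O(\varepsilon).\tag{16}$$

The matrix $C=-M_{VV}$ is positive semidefinite, with diagonal entries $1-A_{ii}/\lambda<1$. Lemma A.5 gives $|\delta(t_1+1)|=O(|\delta(T)|+\sum\varepsilon)=O(\kappa)$. This is at most $\eta$ by the choice of $\kappa$.

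*Step 3: the alleles in $D$ die.* As the ladder is complete, each $i\in D$ lies in some $D_j$. Put $U=V_{j-1}$. If $j\ge2$, then $i\in R_{j-1}$, and firmness of level $j-1$ gives a row vector $L$ with $M_{iU}=LM_{UU}$. If $j=1$, omit the terms containing $L$.

The coordinates of $x-\hat x$ outside $U$ are $O(\eta h_j+w)$. So by (16),

$$(g-M\hat x)_i=L(g-M\hat x)_U+O(\eta h_j+w)=L\,\partial\delta_U+O(\eta h_j+\varepsilon).$$

The strict inequality in (L2) gives a constant $c>0$ with

$$(M\hat x)_i\le-(h_2+\dots+h_j)-2ch_j+O(\kappa h_j).$$

Also $\partial z_i\le g_i+O(|\phi|)$ by (1). For small $\eta$ these combine to

$$\partial z_i\le\partial\log h_j-c\,\partial s_j+L\,\partial\delta_U+O(\varepsilon).$$

Summing, for $T\le t\le t_1+1$,

$$x_i(t)\le K\kappa'\,\frac{h_j(t)}{h_j(T)}\,e^{-c(s_j(t)-s_j(T))}.$$

The sum of the right side over all $t\ge T$ is $\kappa'$ times a finite number independent of $t_1$. Choose $\kappa'$ so that the total over $i\in D$ is at most $\kappa$. This completes the induction.

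By (15), $x_D\to0$, and $x_V$ stays within a factor $e^{\eta}$ of $\hat x_V$. So the limit has support $S_1$ and lies within $O(\eta)$ of $p$. Since $\eta$ can be arbitrarily small, the lemma follows. ∎

## B Missing Proofs of Section 6

### B.1 Proof of Lemma 6.1

Solve the linear system $A_{S_1S_1}p=\lambda\mathbf 1$, $\mathbf 1^Tp=1$, $p>0$ for $(p,\lambda)$, and reject if it is infeasible. Otherwise $\lambda$ is unique by Section 4.2, and it is a rational number of polynomial size.

With $M$ now fixed, (L1) and (L2) are linear equations and strict linear inequalities in the $p^j$. Linear programming decides them, also when $p^1$ is prescribed. Completeness is immediate to check. Firmness and strict concavity are rank and definiteness tests on rational matrices of polynomial size. ∎

### B.2 Proofs of Lemmas 6.2 and 6.3

Take a 3-CNF formula with $r$ variables and at least two clauses. There is one allele for each literal, one for each clause, and one further allele $0$. For a parameter $\beta$, define a symmetric matrix $H$ on the literals $\ell$ and clauses $C$ by

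$$H_{\ell\ell}=-1,\qquad H_{\ell\bar\ell}=-2,\qquad H_{C\ell}=-2\ \ (\ell\in C),\qquad H_{CC}=2,\qquad H_{CC'}=\beta\ \ (C\ne C'),$$

with all other entries zero. For a parameter $a\ge0$, put

$$A_{00}=3,\qquad A_{0i}=A_{i0}=3+a,\qquad A_{il}=3+2a+H_{il}\quad(i,l\ne0).$$

Write $\tilde v$ for a vector $v$ with coordinate $0$ removed. For $x$ in the simplex and zero-sum $v$,

$$(Ax)_i-(Ax)_0=a+(H\tilde x)_i\quad(i\neq0),\qquad v^TAv=\tilde v^TH\tilde v.\tag{17}$$

*Proof of Lemma 6.2.* Take $a=1/(r+1)$ and $\beta=0$.

Given a satisfying assignment, put mass $a$ on allele $0$ and on each true literal. The payoff difference in (17) is zero for the true literals, and at most $-a$ for the false literals and the clauses. On the true literals $H$ is $-I$. So this point is mixed and strict Nash stable.

Conversely, let $p$ be mixed and ladder stable, and hence Nash stable. Apply concavity to differences of unit vectors. By (17), the support contains no clause and no complementary pair of literals.

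For a literal $\ell$ in the support, $a-p_\ell=(Ap)_\ell-(Ap)_0\ge0$. So $p_0\ge1-ra>0$, and allele $0$ is a best reply. For each clause $C$ it follows that $a-2\sum_{\ell\in C}p_\ell\le0$. Thus the literals in the support are consistent and meet every clause, and the formula is satisfiable.

Finally, $e_0$ is not a Nash equilibrium, since $a>0$. So any ladder stable point with $0$ in its support is mixed. ∎

*Proof of Lemma 6.3.* Take $a=0$ and $\beta=3$. The entries of $A$ lie in $\{1,\dots,6\}$. Since $A_{0\ell}>A_{\ell\ell}$ and $A_{C'C}>A_{CC}$, the only pure Nash equilibrium is $e_0$.

For $p^1=e_0$ we have $\lambda=3$. The matrix $M$ is $H/3$ bordered by a zero row and column. So $S_1=\{0\}$, $D_1=\emptyset$, and the first level is firm.

Given a satisfying assignment, let $S_2$ be the set of true literals, and let $D_2$ consist of the false literals and the clauses. Let $p^2$ equal $3$ on $S_2$, $-3r$ at allele $0$, and zero elsewhere. Then $Mp^2$ is $0$ at allele $0$, is $-1$ on $S_2$, and is at most $-2$ on $D_2$. Since $H_{S_2S_2}=-I$, the second level is firm. The ladder is complete, so $e_0$ is ladder stable.

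Conversely, a complete firm ladder with $p^1=e_0$ has a second level, because $R_1\ne\emptyset$. Firmness gives $H_{S_2S_2}\preceq0$, so $S_2$ contains no clause and no complementary pair. By (L2), $(Mp^2)_C\le-1$ for every clause $C$. Hence every clause contains a literal of $S_2$, and the formula is satisfiable. ∎
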